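# How Much Can Batching Learn? Tight Bounds for Quota Mechanisms in Allocation Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

An object of unknown common quality is offered to a queue of privately informed agents, one batch at a time. When a batch meets its quota, a uniform lottery among those who opted in selects the recipient. Ashlagi, Kang, Koren and Monachou showed that, with sufficiently precise binary signals, truthful majority batches improve on sequential offers. We determine how much further batching can go.

Our lower bounds cover all adaptive choices of batch sizes and quotas, and all equilibria (including mixed, asymmetric and untruthful ones) in which agents who cannot win opt out. We assume that vote counts are public, and that signals are conditionally i.i.d. and never reveal the quality outright.

First, with prior $\mu$, the infimum of the error probability is exactly $\min\{1-\mu,\mu/\kappa\}$, where $1/\kappa$ is the infimum of the elasticity of the signal's ROC curve. One batch approaches this value. Second, the error of majority batching stays bounded away from zero for every signal distribution, even an unbounded one. Third, for signals with unbounded bad news and a light upper tail, we give asymptotically matching bounds on the number of agents needed to reach a given error. They are attained by one batch that tolerates exactly one refusal.

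## 1 Introduction

When a donor kidney is offered down a waiting list, a few early refusals can persuade everyone else to refuse too. Ashlagi, Kang, Koren and Monachou [2] propose offering the object to batches of agents and allocating it, by lottery, once a majority of a batch opts in. With binary signals of precision $q$ and a prior $\mu<q$, they construct truthful mechanisms of this kind that beat sequential offering.

Their analysis leaves a planner several options. She could use other quotas and adapt them to earlier votes. She could accept equilibria in which some agents randomize or ignore their signals. She could also hope that richer signals remove the problem, as unbounded signals do in classical social learning [12]. This paper measures what these options achieve together. We keep the lottery, make vote counts public, and assume that an agent with no chance of winning opts out.

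Our first result is an exact limit (Theorem 1). Let $g(x)$ be the probability that a cutoff rule accepts a good object when it accepts a bad one with probability $x$, and let
$$\frac1\kappa=\inf_{0<x<1}\frac{x\,g'(x)}{g(x)}.$$
No equilibrium of any quota mechanism errs with probability below $\min\{1-\mu,\mu/\kappa\}$. A symmetric equilibrium of one large batch comes arbitrarily close. With a long queue, therefore, adaptivity and asymmetric behavior add nothing.

The quota, however, matters a great deal. With binary signals, the error of truthful majority batching can exceed the limit by an arbitrarily large factor. With Gaussian signals the limit is zero, but majority batching cannot approach zero error for these or any other signals in our model (Theorem 2).

We then ask how fast the error can vanish. Suppose that bad news is unbounded and good news has a light tail. Reaching error $\varepsilon$ then takes about $\ln(1/\varepsilon)/F(\varepsilon/\mu)$ agents, where $F$ is the distribution of the likelihood ratio when the object is bad (Theorem 3). The rule "allocate unless two agents refuse" attains this bound. For Gaussian signals with separation $\sigma$, the optimal error with $I$ agents is asymptotic to $\mu\exp(-\sigma^2/2-\sigma\sqrt{2\ln I})$.

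The reason for these limits is that an agent uses her signal only if she sometimes prefers to refuse. Winning therefore cannot be overwhelmingly good news for her. This observation does not cover agents who always opt in, nor evidence accumulated over failed batches. Two lemmas close these gaps. An agent who always opts in never wins with better odds than the best-placed agent who uses her signal. Moreover, when a batch that could have succeeded fails, the public belief is at most one half.

**Related literature.** Our model extends that of [2], which builds on the herding models of [3, 4]. The closest limit theorem is due to Arieli, Koren and Smorodinsky [1]. They study symmetric equilibria of a one-shot crowdfunding game with binary signals, in which every contributor is served. With symmetric payoffs and a moderate price, their limiting correctness is $1-\mu(1-q)/q$. We borrow their idea of bounding correctness through the incentives of the marginal type. We add rationing, general signals, asymmetric equilibria and adaptive rounds.

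Rationing creates a winner's curse [10], and Brown and Davies [5] study how it interacts with a funding threshold. Sato and Shirakawa [11] design mechanisms without money for many units of a common-value good, with the aim of maximizing uptake.

In jury models, majority rule aggregates information while unanimity can fail [6, 8]. Theorems 2 and 3 give nearly the opposite ranking. The difference is that a juror conditions on being pivotal, whereas our agents condition on winning. Lauermann and Wolinsky [13] show that unbounded signals need not suffice for aggregation in sequential search, and our limit has a similar feature. Hann-Caruthers, Martynov and Tamuz [9] relate the speed of sequential social learning to the left tail of the signals, and find a $\sqrt{\ln I}$ scale in the Gaussian case. Their protocol is fixed, while our bound holds across mechanisms and equilibria.

## 2 Model

**Object and agents.** The quality is $\omega\in\{G,B\}$, with $\mathbb P(\omega=G)=\mu\in(0,1)$ and prior odds $\lambda_0=\mu/(1-\mu)$. There are $I$ agents. The recipient gets $1$ if $\omega=G$ and $-1$ if $\omega=B$. Everyone else gets $0$.

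Signals are i.i.d. given $\omega$. Their two conditional laws are distinct and mutually absolutely continuous. We identify a signal with its likelihood ratio $s\in(0,\infty)$, so that $\mathbb P_G(ds)=s\,\mathbb P_B(ds)$. Let $F$ be the distribution function of $s$ under $B$.

**Quota mechanisms.** In each round the planner either discards the object or chooses a batch of $K$ new agents and a quota $m\in\{1,\dots,K\}$. The agents simultaneously opt in or out. If the number $Y$ who opt in is at least $m$, one of them, chosen uniformly, receives the object. Otherwise $Y$ is announced and the next round begins. The planner's choices may depend on all earlier counts. The mechanisms of [2] have $K$ odd and $m=(K+1)/2$.

An *equilibrium* specifies Bayes–Nash play in the current batch after every history of positive probability. We require that an agent who has no chance of winning by opting in opts out. Other ties may be broken in any way.

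**Correctness.** Let $A_\omega$ be the probability of allocation in state $\omega$. The *error* is
$$\mu(1-A_G)+(1-\mu)A_B .$$
Correctness, as defined in [2], is one minus the error.

**The signal index.** For $x\in(0,1)$, define
$$t(x)=\inf\{s:F(s)\ge1-x\},\qquad g(x)=\int_0^xt(u)\,du,\qquad k(x)=\frac{g(x)}{x\,t(x)},\qquad \kappa=\sup_{0<x<1}k(x).$$
The function $t$ is positive, nonincreasing and right-continuous. The ROC curve $g$ is concave and strictly increasing, with $g(0)=0$, $g(1)=1$, and $g(x)>x$ in between. Letting $x\to1$ gives $\kappa\ge1/\operatorname{ess\,inf}s>1$. We allow $\kappa=\infty$.

A *cutoff rule* with cutoff $\tau$ opts in when $s>\tau$, opts out when $s<\tau$, and may randomize at $\tau$. If it opts in with probability $x$ under $B$, it does so with probability $g(x)$ under $G$, and
$$1-x\le F(\tau),\qquad 1-g(x)\le\tau(1-x).\tag{1}$$
For $x\in(0,1)$, such a rule exists exactly when
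$$t(x)\le\tau\le t(x-).\tag{2}$$

**Discussion of the assumptions.** In [2] all indifferent agents decline, which implies our tie-breaking requirement. That paper also publishes individual votes, while we publish counts. Our lower bounds hold with published votes whenever the count determines the posterior, since Lemma 2 below then applies unchanged. This covers all equilibria that are symmetric within batches. It also covers all pure equilibria with binary signals, and hence the model of [2].

## 3 What a Single Batch Reveals

Fix a batch $(K,m)$ offered at public odds $\lambda$. Write $\alpha=\mathbb P_G(Y\ge m)$ and $\beta=\mathbb P_B(Y\ge m)$. The batch is *live* if $\beta>0$. In equilibrium, everyone in a batch that is not live opts out, because an agent who sometimes opts in must have a chance of winning. Such a batch leaves the belief unchanged.

Let $f(y)=\mathbf 1\{y\ge m\}/y$ for $y\ge1$. If agent $i$ opts in, she wins in state $\omega$ with probability
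$$w_i^\omega=\mathbb E_\omega f(1+Y_{-i}),$$
where $Y_{-i}$ counts the other agents who opt in. In a live batch both probabilities are positive. Her best response is then a cutoff rule with
$$\tau_i=\frac{w_i^B}{\lambda w_i^G}.$$

Let $x_i$ be her probability of opting in under $B$. She is *informative* if $0<x_i<1$. The odds of good quality given allocation, and given allocation to an agent $i$ with $x_i>0$, are
$$W=\frac{\lambda\alpha}{\beta},\qquad W_i=\frac{\lambda\,g(x_i)\,w_i^G}{x_i\,w_i^B}.$$
Thus $W$ is a weighted average of the $W_i$. In equilibrium, (2) gives
$$W_i=\frac{g(x_i)}{x_i\tau_i},\qquad\text{and so}\qquad W_i\le k(x_i)\ \text{ if $i$ is informative.}\tag{3}$$

Incentives place no such bound on an agent who always opts in. Our first lemma obtains one from the lottery itself.

**Lemma 1.** *Consider any profile of cutoff rules, not necessarily an equilibrium, with $\beta>0$ and at least one informative agent. Then $W\le\max\{W_i: i\text{ informative}\}$.*

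A planner might instead set a demanding quota, hoping that a narrow failure will reveal a good object. Equilibrium play prevents this.

**Lemma 2.** *In equilibrium, the public odds after a live batch fails are at most $1$. Hence every batch on the equilibrium path is offered at odds at most $\bar\lambda=\max\{\lambda_0,1\}$.*

Intuitively, a refusing agent turns down a prize that she could win only if at least $m-1$ others opted in. Learning that exactly $m-1$ did so cannot make her regret the refusal.

The third lemma converts bounds for single batches into bounds for mechanisms.

**Lemma 3.** *Let $M\ge1$ and $\delta\in[0,1)$. Suppose that every live batch on the equilibrium path with $\lambda\ge\delta\lambda_0$ has $W\le M$. Then the error is at least $(1-\delta)\mu/M$.*

The three lemmas are proved in Appendix A.

## 4 The Limit of Batching

**Theorem 1.** *Fix $F$ and $\mu$.*

*(i) For every queue length, every equilibrium of every quota mechanism has error at least $\min\{1-\mu,\ \mu/\kappa\}$.*

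*(ii) As $I\to\infty$, there are single-batch mechanisms with symmetric equilibria whose errors converge to this bound.*

In particular, batching can improve on the best decision based on the prior exactly when $\lambda_0<\kappa$. It can make the error vanish exactly when $\kappa=\infty$.

Part (i) combines Lemmas 1–3. For part (ii), fix a first batch $(K,m)$ and define, for $u\in(0,1)$,
$$\alpha(u)=\mathbb P(\mathrm{Bin}(K,g(u))\ge m),\qquad \beta(u)=\mathbb P(\mathrm{Bin}(K,u)\ge m),\qquad T(u)=\frac{g(u)\beta(u)}{\lambda_0\,u\,\alpha(u)}.$$

**Lemma 4.** *Suppose that $0<a<b<1$, $T(a)\le t(a-)$ and $T(b)\ge t(b)$. Then the single-batch mechanism has a symmetric equilibrium with error at most*
$$\mu\,(1-\alpha(a))+\mu\,\frac{b}{g(a)}\max\{T(a),t(a)\}.$$

In a large batch, the planner can therefore steer the agents to a chosen point $x$ with $k(x)>\lambda_0$ by setting $m\approx xK$. She picks a point at which $k$ is nearly maximal. The proofs are in Appendix B.

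## 5 Which Quotas Learn, and How Fast

### 5.1 Majority Never Learns

For $\eta\in(0,1/2]$, call a mechanism *$\eta$-balanced* if all its batches satisfy $\eta K\le m\le(1-\eta)K+1$. Majority batching and sequential offering are $\tfrac12$-balanced.

**Theorem 2.** *For every $F$, $\mu$ and $\eta$ there is $c>0$ such that every equilibrium of every $\eta$-balanced mechanism has error at least $c$, whatever the queue length.*

The main step shows that a very accurate batch makes all of its members unwilling to refuse.

**Lemma 5.** *Fix $F$. Consider a sequence of equilibria of live batches, with $\lambda$ in a fixed compact subset of $(0,\infty)$ and $W\to\infty$. Suppose that $W_i$ is uniformly bounded over all agents with $0<x_i<1/2$. Then*
$$\max_i\tau_i\le\frac{1+o(1)}{W}.$$

When all cutoffs are small, nearly everyone opts in even if the object is bad. A balanced quota is then met in both states, which contradicts accuracy.

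### 5.2 The Number of Agents Needed

Lemma 5 also shows that an accurate batch must rely on rare refusals. Let $N(\varepsilon)$ be the shortest queue for which some equilibrium of some quota mechanism has error at most $\varepsilon$.

**Theorem 3.** *Suppose that $F(s)>0$ for all $s>0$ (unbounded bad news) and that $\sup_{x<1/2}k(x)<\infty$ (light upper tail). For every $\delta\in(0,1)$ and all sufficiently small $\varepsilon>0$,*
$$\frac{(1-\delta)\ln(1/\varepsilon)}{F\big((1+\delta)\varepsilon/\mu\big)}\ \le\ N(\varepsilon)\ \le\ \frac{(1+\delta)\ln(1/\varepsilon)}{F\big((1-\delta)\varepsilon/\mu\big)}.$$
*The upper bound is achieved by a symmetric equilibrium of one batch with quota $m=K-1$.*

The construction uses cutoffs of roughly $\varepsilon/\mu$. At such cutoffs, a bad object draws about $\ln(1/\varepsilon)$ refusals. A good object draws one refusal with probability of order $\varepsilon\ln(1/\varepsilon)$, which exceeds the target error. It draws two with probability $o(\varepsilon)$, which is why the quota forgives one. The proofs for this section are in Appendix C.

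## 6 Examples

**Binary signals.** Let $r=q/(1-q)$. Then $t(x)=r$ for $x<1-q$, and $t(x)=1/r$ otherwise. So $\kappa=k(1-q)=r^2$, and the supremum of correctness is
$$\max\Big\{\mu,\ 1-\mu\frac{(1-q)^2}{q^2}\Big\}.$$

This value is also approached when indifferent agents must decline. If $\lambda_0\ge r^2$, a lone agent strictly prefers to accept. Otherwise, fix $\beta^*\in(\lambda_0/r^2,\min\{\lambda_0,1\})$. The central limit theorem gives quotas with $\beta(1-q)\to\beta^*$ and $\alpha(1-q)\to1$. Then $T(1-q)\in(1/r,r)$ for large $K$, so truthful voting is a strict equilibrium. Its error tends to $(1-\mu)\beta^*$, and we let $\beta^*\downarrow\lambda_0/r^2$.

For comparison, take $\mu=3/4<q$. A truthful majority mechanism must then begin with a batch of one [2, proof of Theorem 1, Case IV], so its error is at least $(1-q)/4$. This is $q^2/(3(1-q))$ times the limit, a factor that diverges as $q\to1$.

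**Exponential signals.** Let the raw signal be exponential, with mean $h>1$ under $G$ and mean $1$ under $B$. Then $g(x)=x^{1/h}$ and $\kappa=h$. Good news is unbounded, yet the error never falls below $\min\{1-\mu,\mu/h\}$.

**Gaussian signals.** Let the raw signal be $\mathcal N(\sigma,1)$ under $G$ and $\mathcal N(0,1)$ under $B$, with $\sigma>0$. Then $F(s)=\Phi(\sigma^{-1}\ln s+\sigma/2)$.

**Corollary 1.** *With Gaussian signals and $I$ agents, the infimum of the error over quota mechanisms and their equilibria is*
$$(1+o(1))\,\mu\exp\big(-\sigma^2/2-\sigma\sqrt{2\ln I}\big)\qquad\text{as } I\to\infty.$$

*Proof.* For a standard normal $\xi$ and $z=\Phi^{-1}(1-x)$, we have $k(x)=\mathbb E[e^{\sigma(\xi-z)}\mid\xi>z]$. The overshoot $\xi-z$ has conditional density proportional to $e^{-zy-y^2/2}$ on $y>0$, so it decreases stochastically in $z$. Hence $k(x)\le k(1/2)$ for $x<1/2$, and Theorem 3 applies.

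Put $z_I=\sqrt{2\ln I}$ and $\varepsilon_I=\mu e^{-\sigma^2/2-\sigma z_I}$. For constants $c,c'>0$, the normal tail estimate gives
$$\frac{\ln(1/(c\varepsilon_I))}{F(c'\varepsilon_I/\mu)}=I\exp\Big(-\frac{z_I\ln c'}{\sigma}+O(\ln z_I)\Big).$$
Take $c'=(1\pm\delta)c$ with $\delta$ small. For large $I$, we get $N(c\varepsilon_I)\le I$ if $c>1$, and $N(c\varepsilon_I)>I$ if $c<1$. ∎

A planner who observed all the signals would have error $e^{-(1+o(1))\sigma^2I/8}$. The error of the best quota mechanism decays more slowly than any power of $I$, and that of majority batching does not tend to zero.

## 7 Discussion and Conclusion

With a long queue, the design of a quota mechanism reduces to the choice of one quota, and the shape of the signals determines that choice. Binary signals call for a minority quota near $(1-q)K$, while Gaussian signals call for near-unanimity.

Our results have limits. They concern quota rules with a uniform lottery, and we make no claim about other allocation rules or richer messages. The constructions exhibit good equilibria but do not exclude bad ones: when $m\ge2$, universal refusal is also an equilibrium. The constant in Theorem 2 is not explicit, and Theorem 3 leaves out heavy upper tails. Finally, we do not know whether publishing individual votes can help when informative agents in one batch use different rules.

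## Appendix A. Proofs for Section 3

We use the inequality
$$f(y)\le(1+d)\,f(y+d)\qquad(y\ge1,\ d\ge0).\tag{4}$$

**Proof of Lemma 1.** Let $i$ be an informative agent who maximizes
$$\rho_i=\frac{g(x_i)(1-x_i)}{x_i(1-g(x_i))}.$$
Since $W$ is an average of the individual odds, it suffices to show that $W_j\le W_i$ whenever $x_j=1$.

Let $Z$ count the opt-ins of agents other than $i$ and $j$. Put $p_B=x_i$ and $p_G=g(x_i)$. Then
$$\mathbb P_\omega(i\text{ wins})=p_\omega\,\mathbb E_\omega f(2+Z),\qquad \mathbb P_\omega(j\text{ wins})=\mathbb P_\omega(i\text{ wins})+(1-p_\omega)\,\mathbb E_\omega f(1+Z).$$
If the last term vanishes, it does so in both states and $W_j=W_i$. Otherwise, Lemma D.1(ii) with $\varphi(z)=f(1+z)$ gives
$$\frac{(1-p_G)\,\mathbb E_Gf(1+Z)}{(1-p_B)\,\mathbb E_Bf(1+Z)}\le\frac{1-p_G}{1-p_B}\,\rho_i\,\frac{\mathbb E_Gf(2+Z)}{\mathbb E_Bf(2+Z)}=\frac{\mathbb P_G(i\text{ wins})}{\mathbb P_B(i\text{ wins})}.$$
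Adding the last term therefore cannot raise the likelihood ratio, and $W_j\le W_i$. ∎

**Proof of Lemma 2.** Suppose that failure has positive probability. The support of $Y$ is an integer interval, so it contains $m-1$. We claim that, for every $i$,
$$\lambda\,\mathbb P_G(i\text{ out},\,Y_{-i}=m-1)\le\mathbb P_B(i\text{ out},\,Y_{-i}=m-1).\tag{5}$$
This is trivial if the event is null, so assume that it is not. The ratio $w_i^G/w_i^B=1/(\lambda\tau_i)$ is a weighted average of the likelihood ratios of $Y_{-i}$ at values $y\ge m-1$. By Lemma D.1(i),
$$\mathbb P_G(Y_{-i}=m-1)\le\frac{\mathbb P_B(Y_{-i}=m-1)}{\lambda\tau_i}.$$
Multiplying by $1-g(x_i)\le\tau_i(1-x_i)$ proves (5).

Sum (5) over $i$ and divide by $K-m+1$. This gives $\lambda\mathbb P_G(Y=m-1)\le\mathbb P_B(Y=m-1)$. By Lemma D.1(i) again,
$$\lambda\,\mathbb P_G(Y=y)\le\mathbb P_B(Y=y)\qquad\text{for all }y<m.\tag{6}$$
This is the first claim. The second follows because batches that are not live leave the odds unchanged. ∎

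**Proof of Lemma 3.** The odds at a history $h$ are $\lambda_0\mathbb P_G(h)/\mathbb P_B(h)$. Consider the histories at which they first fall below $\delta\lambda_0$. These are disjoint and satisfy $\mathbb P_G(h)\le\delta\,\mathbb P_B(h)$, so their total probability under $G$ is at most $\delta$.

Let $A'$ be the probability under $G$ of allocation by a batch with $\lambda\ge\delta\lambda_0$. Then $A_G\le A'+\delta$. For each such live batch, $W\le M$ reads
$$\mu\,\mathbb P_G(h)\,\alpha\le M(1-\mu)\,\mathbb P_B(h)\,\beta.$$
Summing gives $(1-\mu)A_B\ge\mu A'/M$. Since $M\ge1$, the error is at least $\mu(1-A_G+A')/M\ge(1-\delta)\mu/M$. ∎

## Appendix B. Proofs for Section 4

**Proof of Lemma 4.** Suppose that all agents use a cutoff rule with $x_i=u$. By symmetry, $u\,w_i^B=\beta(u)/K$ and $g(u)\,w_i^G=\alpha(u)/K$. The best-response cutoff is therefore $T(u)$, which is continuous in $u$. By (2), we obtain an equilibrium whenever $t(u)\le T(u)\le t(u-)$.

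Let $u=\inf\{v\in[a,b]:T(v)\ge t(v)\}$. Right-continuity gives $T(u)\ge t(u)$. If $u=a$, then $T(u)\le t(u-)$ by assumption. If $u>a$, taking left limits gives $T(u)\le t(u-)\le t(a)$. In both cases $u$ defines an equilibrium with $T(u)\le\max\{T(a),t(a)\}$. Its error is
$$\mu(1-\alpha(u))+(1-\mu)\beta(u)=\mu(1-\alpha(u))+\mu\,\alpha(u)\frac{u\,T(u)}{g(u)}.$$
The bound follows because $\alpha$ and $g$ are increasing and $a\le u\le b$. ∎

**Proof of Theorem 1.** *Part (i).* We may assume that $\kappa<\infty$. A live batch with an informative agent has $W\le\kappa$, by Lemma 1 and (3). A live batch without one has $\alpha=\beta=1$ and $W=\lambda$.

If $\lambda_0\le\kappa$, then $\bar\lambda\le\kappa$. By Lemma 2, every live batch on the path has $W\le\kappa$. Lemma 3 with $\delta=0$ shows that the error is at least $\mu/\kappa$.

Now let $\lambda_0>\kappa$, so that $\mu>1/2$. If no batch on the path is live, the error is $\mu>1-\mu$. Otherwise the first live batch is reached with certainty, at odds $\lambda_0$. Since $\alpha\ge\beta$, it has $W\ge\lambda_0>\kappa$. It therefore has no informative agent and always allocates, so the error is $1-\mu$.

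*Part (ii).* If $\lambda_0\ge\kappa$, then $\lambda_0s\ge1$ almost surely. Always accepting is optimal for a lone agent, and the error is $1-\mu$.

If $\lambda_0<\kappa$, choose $a$ with $k(a)>\lambda_0$. By right-continuity, $k(b)>\lambda_0$ for all $b\in(a,g(a))$ close enough to $a$. Set $m=\lceil K(a+b)/2\rceil$ and let $K\to\infty$. The law of large numbers gives $\beta(a)\to0$ and $\alpha(a),\alpha(b),\beta(b)\to1$. Hence
$$T(a)\to0,\qquad T(b)\to t(b)\,k(b)/\lambda_0>t(b).$$
Lemma 4 yields equilibria with error at most $o(1)+(b/a)\,\mu/k(a)$. Let $b\downarrow a$, and then let $k(a)\to\kappa$. ∎

## Appendix C. Proofs for Section 5

**Proof of Lemma 5.** Call agent $i$ *selective* if $0<x_i<1/2$, and *lenient* if $x_i\ge1/2$. Let $C$ bound both $\lambda$ and the odds $W_i$ of selective agents. Note that $\beta=\lambda\alpha/W\to0$. Put $v=\operatorname{Var}_B(Y)$.

*Step 1: $v\to\infty$.* Let $D$ count the lenient agents who opt out, and let $d=\mathbb E_BD$. Then $d\le2v$. Since $x\ge4^{-(1-x)}$ on $[1/2,1]$,
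$$\mathbb P_G(D=0)\ge\mathbb P_B(D=0)\ge4^{-d}.$$

Use tildes for the modified profile in which lenient agents always opt in. Its count is $\tilde Y=Y+D$, which is independent of $D$ in each state. Thus $\alpha\le\tilde\alpha$ and $\beta\ge4^{-d}\tilde\beta$, so $W\le4^d\tilde W$.

For a selective agent $i$, restricting to $D=0$ gives $w_i^G\ge4^{-d}\tilde w_i^G$. Inequality (4) and independence give $w_i^B\le(1+d)\tilde w_i^B$. Hence $\tilde W_i\le4^d(1+d)C$.

The informative agents of the modified profile are exactly the selective ones. If there are any, Lemma 1 bounds $\tilde W$. If there are none, $\tilde W=\lambda\le C$. In both cases
$$W\le16^d(1+d)\,C.$$
Therefore $d\to\infty$, and so $v\to\infty$.

*Step 2: $\alpha\to1$.* Let $\gamma=2g(1/2)-1>0$. Concavity gives $g(x)-x\ge\gamma x(1-x)$, so
$$\Delta:=\mathbb E_GY-\mathbb E_BY\ge\gamma v.$$
Also $\operatorname{Var}_G(Y)\le v+\Delta$, because $x(1-x)$ is 1-Lipschitz. Let $y_0$ be the midpoint of the two means. By (6) and Chebyshev's inequality,
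$$1-\alpha\le\mathbb P_G(Y\le y_0)+\frac{\mathbb P_B(Y>y_0)}{\lambda}\le\frac{4(v+\Delta)}{\Delta^2}+\frac{4v}{\lambda\Delta^2}\to0.$$

*Step 3: all cutoffs tend to zero.* Since $v\to\infty$, Lindeberg's theorem shows that $Y$ is asymptotically normal under $B$. Its largest atom therefore tends to zero, and $\mathbb P_B(Y\ge\mathbb E_BY)\to1/2$. As $\beta\to0$, it follows that $\mathbb P_B(Y\ge m-1)\to0$ and that $m>\mathbb E_BY$ eventually.

Let $R=\max\{g(x_i)/x_i:x_i>0\}\ge1$. Eventually $\mathbb E_GY\le Rm$. For every agent $i$, the Cauchy–Schwarz inequality then gives
$$w_i^G\ge\frac{\mathbb P_G(Y_{-i}\ge m-1)^2}{\mathbb E_G(1+Y_{-i})}\ge\frac{\alpha^2}{2Rm}.$$
On the other hand, $w_i^B\le\mathbb P_B(Y\ge m-1)/m$. Hence
$$\frac{\max_i\tau_i}{R}\le\frac{2\,\mathbb P_B(Y\ge m-1)}{\lambda\alpha^2}\to0.$$

By (3), an agent who attains $R$ has $W_i=R/\tau_i\to\infty$. She is therefore eventually lenient, and so $R\le2$. Thus $\max_i\tau_i\to0$. By (1) and $F(0+)=0$,
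$$\zeta:=\max_i(1-x_i)\to0.$$

*Step 4: the cutoffs are nearly equal.* For $i\ne j$, let $Z$ count the opt-ins of the other agents. Conditioning on $j$'s action and using (4),
$$(1-\zeta)\,\mathbb E_\omega f(2+Z)\le w_i^\omega\le(1+\zeta)\,\mathbb E_\omega f(2+Z).$$
The same bounds hold for $w_j^\omega$. Hence $\tau_i\le\big(\frac{1+\zeta}{1-\zeta}\big)^2\tau_j$ for all $i$ and $j$.

Some agent $j$ has $W_j\ge W$. For this agent, (3) gives $\tau_j\le1/((1-\zeta)W)$. The lemma follows. ∎

**Proof of Theorem 2.** By Lemma 2, and Lemma 3 with $\delta=1/2$, it suffices to bound $W$ uniformly over equilibria of live $\eta$-balanced batches with $\lambda\in[\lambda_0/2,\bar\lambda]$. Suppose instead that $W\to\infty$ along a sequence of them.

For every agent,
$$w_i^G\ge\frac{\mathbb P_G(Y_{-i}\ge m-1)}K\ge\frac{\mathbb P_B(Y_{-i}\ge m-1)}K\ge\frac mK\,w_i^B\ge\eta\,w_i^B.$$
So $\tau_i\le\bar\tau:=2/(\eta\lambda_0)$.

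Consider an agent with $0<x_i<1/2$. If $F(\bar\tau)<1$, then $g(x_i)/x_i\le1/(1-F(\bar\tau))$ by (1). If $F(\bar\tau)=1$, then $s\le\bar\tau$ almost surely and $g(x_i)/x_i\le\bar\tau$. Also $\tau_i\ge t(1/2)>0$ by (2). By (3), the odds $W_i$ of such agents are uniformly bounded.

Lemma 5 and (1) now give $\zeta=\max_i(1-x_i)\to0$. Failure requires at least $K-m+1\ge\eta K$ refusals. Markov's inequality gives $1-\beta\le\zeta/\eta\to0$. This contradicts $\beta\le\bar\lambda/W\to0$. ∎

**Proof of Theorem 3.** *Upper bound.* Put
$$s_\varepsilon=(1-\delta)\varepsilon/\mu,\qquad p=F(s_\varepsilon),\qquad a=1-p,\qquad K=\Big\lfloor\frac{(1+\delta)\ln(1/\varepsilon)}p\Big\rfloor,\qquad m=K-1.$$
Here $p>0$, and $p\to0$ as $\varepsilon\to0$. The rule "opt in if $s>s_\varepsilon$" has $x=a$. By (1) and (2), we have $1-g(a)\le s_\varepsilon p$ and $t(a)\le s_\varepsilon\le t(a-)$.

Failure requires two refusals, so
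$$1-\alpha(a)\le(Ks_\varepsilon p)^2=O\big(\varepsilon^2\ln^2(1/\varepsilon)\big),\qquad \beta(a)\le(1+Kp)\,e^{-p(K-1)}=O\big(\varepsilon^{1+\delta}\ln(1/\varepsilon)\big).$$
Thus $T(a)=o(\varepsilon)$, and $T(a)\le s_\varepsilon\le t(a-)$ for small $\varepsilon$.

For fixed $\varepsilon$, let $b\to1$. Then $T(b)\to1/\lambda_0$, while $t(b)\to0$ because bad news is unbounded. So Lemma 4 applies for some $b\in(a,1)$. It gives an equilibrium with error at most
$$o(\varepsilon)+\mu s_\varepsilon/g(a)=(1-\delta+o(1))\,\varepsilon\le\varepsilon.$$

*Lower bound.* Fix $\delta'\in(0,1/2)$ with $1/(1-2\delta')<1+\delta$, and put $M=(1-2\delta')\mu/\varepsilon$. For each small $\varepsilon$, take a mechanism with $N(\varepsilon)$ agents and an equilibrium with error at most $\varepsilon$.

Since $(1-\delta')\mu/M>\varepsilon$, Lemmas 2 and 3 provide a live batch with $\lambda\in[\delta'\lambda_0,\bar\lambda]$ and $W>M$. By (3) and the light upper tail, Lemma 5 applies to these batches along any sequence $\varepsilon\to0$. So, for small $\varepsilon$, every cutoff in the batch is at most $(1+\delta)\varepsilon/\mu$.

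Let $p'=F((1+\delta)\varepsilon/\mu)$, which tends to zero. The quota is met whenever all $K$ agents opt in. By (1),
$$(1-p')^K\le\beta\le\bar\lambda/M=O(\varepsilon).$$
Taking logarithms gives $N(\varepsilon)\ge K\ge(1-o(1))\ln(1/\varepsilon)/p'$. ∎

## Appendix D. A Technical Property

We use two standard facts. The mass function of a sum of independent Bernoulli variables is log-concave, by Newton's inequalities. Likelihood-ratio dominance implies stochastic dominance. The monotonicity of $\pi_j$ below is a special case of a theorem of Efron [7], and we include the short argument.

**Lemma D.1.** *Let $Z$ count the opt-ins of a set of agents who use cutoff rules. Let $\rho\ge1$ be an upper bound on $\rho_j=\frac{g(x_j)(1-x_j)}{x_j(1-g(x_j))}$ over the informative agents in the set.*

*(i) The support of $Z$ is the same integer interval in both states, and $\mathbb P_G(Z=z)/\mathbb P_B(Z=z)$ is nondecreasing on it.*

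*(ii) For every $\varphi\ge0$ with $\mathbb E_B\varphi(Z)>0$ and $\mathbb E_B\varphi(Z+1)>0$,*
$$\frac{\mathbb E_G\varphi(Z)}{\mathbb E_B\varphi(Z)}\le\rho\,\frac{\mathbb E_G\varphi(Z+1)}{\mathbb E_B\varphi(Z+1)}.$$

*Proof.* Agents who are not informative shift $Z$ by the same constant in both states. We may therefore assume that $Z=X_1+\dots+X_n$, where the $X_j$ are the opt-in indicators of informative agents. Its support is $\{0,\dots,n\}$.

Put $d_j=\ln\rho_j\in[0,\ln\rho]$. For $\theta\in[0,1]$, let $\mathbb P_\theta$ make the $X_j$ independent, with odds $e^{\theta d_j}x_j/(1-x_j)$. Then $\mathbb P_0=\mathbb P_B$ and $\mathbb P_1=\mathbb P_G$. Write $p_\theta(z)=\mathbb P_\theta(Z=z)$ and $\pi_j(z)=\mathbb P_\theta(X_j=1\mid Z=z)$. Differentiation gives
$$\partial_\theta\ln p_\theta(z)=h_\theta(z)-\mathbb E_\theta h_\theta(Z),\qquad\text{where } h_\theta(z)=\sum_jd_j\pi_j(z).\tag{7}$$

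The odds of $\pi_j(z)$ are proportional to $\mathbb P_\theta(Z-X_j=z-1)/\mathbb P_\theta(Z-X_j=z)$. By log-concavity, $\pi_j$ is nondecreasing. Since $\sum_j\pi_j(z)=z$, it follows that
$$0\le h_\theta(z+1)-h_\theta(z)\le\ln\rho\qquad(0\le z<n).\tag{8}$$
Integrating (7) over $\theta$ and using the first inequality in (8) proves (i).

For (ii), let $U$ and $U'$ have mass functions proportional to $\varphi(z)p_\theta(z)$ and $\varphi(z+1)p_\theta(z)$, respectively. By (7),
$$\partial_\theta\ln\frac{\mathbb E_\theta\varphi(Z)}{\mathbb E_\theta\varphi(Z+1)}=\mathbb E\,h_\theta(U)-\mathbb E\,h_\theta(U').$$
The mass function of $U'+1$ is proportional to $\varphi(z)p_\theta(z-1)$. The ratio $p_\theta(z-1)/p_\theta(z)\in[0,\infty]$ is nondecreasing on $\{0,\dots,n+1\}$, so $U'+1$ dominates $U$ in likelihood ratio.

Couple the two variables so that $U\le U'+1$. Then (8) gives $h_\theta(U)\le h_\theta(U')+\ln\rho$. The derivative above is thus at most $\ln\rho$, and integrating over $\theta\in[0,1]$ proves (ii). ∎

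## References

[1] I. Arieli, M. Koren and R. Smorodinsky. The one-shot crowdfunding game. *ACM Conference on Economics and Computation*, 2018. arXiv:1805.11872.

[2] I. Ashlagi, J. Kang, M. Koren and F. Monachou. Counterbalancing learning and strategic incentives in allocation markets. arXiv:2110.14865. Conference version in *NeurIPS*, 2021.

[3] A. Banerjee. A simple model of herd behavior. *Quarterly Journal of Economics*, 1992.

[4] S. Bikhchandani, D. Hirshleifer and I. Welch. A theory of fads, fashion, custom, and cultural change as informational cascades. *Journal of Political Economy*, 1992.

[5] D. Brown and S. Davies. Financing efficiency of securities-based crowdfunding. *Review of Financial Studies*, 2020.

[6] J. Duggan and C. Martinelli. A Bayesian model of voting in juries. *Games and Economic Behavior*, 2001.

[7] B. Efron. Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics*, 1965.

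[8] T. Feddersen and W. Pesendorfer. Convicting the innocent: The inferiority of unanimous jury verdicts under strategic voting. *American Political Science Review*, 1998.

[9] W. Hann-Caruthers, V. Martynov and O. Tamuz. The speed of sequential asymptotic learning. *Journal of Economic Theory*, 2018. arXiv:1707.02689.

[10] K. Rock. Why new issues are underpriced. *Journal of Financial Economics*, 1986.

[11] H. Sato and R. Shirakawa. Allocating common-value goods. arXiv:2512.20001, 2025.

[12] L. Smith and P. Sørensen. Pathological outcomes of observational learning. *Econometrica*, 2000.

[13] S. Lauermann and A. Wolinsky. Search with adverse selection. *Econometrica*, 2016.
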